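# The exact damping threshold of a hybrid algorithm for asymptotically strict pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hao's hybrid algorithm finds a common solution of a generalized equilibrium problem, a variational inequality and a fixed point problem for an asymptotically $\kappa$-strict pseudocontraction. It damps the powers of the mapping with a weight larger than $\kappa$. We determine how much damping is needed. For constant control parameters, with step sizes in Hao's range, the algorithm converges weakly for all admissible data in all real Hilbert spaces if and only if the weight is at least $\kappa-(1-\kappa)/(\Gamma-1)$. Here $\Gamma$ is an explicit function of the outer averaging weight and the two step sizes. The threshold is included, and it is smaller than the one given by the composition rule for conically averaged mappings. Below it, we construct an infinite-dimensional example with a linear asymptotically strict pseudocontraction and unbounded error-free iterates.

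**Keywords:** equilibrium problem; variational inequality; asymptotically strict pseudocontraction; weak convergence; sharp threshold

## 1 Introduction

Common solution problems are usually solved by composing one step for each constraint and averaging the result. To make the proof work, the parameters are chosen so that each step is separately nonexpansive, or asymptotically so. Hao [1] treated the following algorithm in this way:

$$
\begin{cases}
x_1\in C,\\
F(z_n,z)+\langle Ax_n,z-z_n\rangle+\frac1{r_n}\langle z-z_n,z_n-x_n\rangle\ge0,\quad\forall z\in C,\\
y_n=P_C(z_n-s_nBz_n),\\
x_{n+1}=\alpha_nx_n+\alpha_n'\big(\beta_ny_n+(1-\beta_n)S^ny_n\big)+\alpha_n''e_n.
\end{cases}\tag{1.1}
$$

Here $A$ and $B$ are $\alpha$- and $\beta$-inverse-strongly monotone, and $S$ is an asymptotically $\kappa$-strict pseudocontraction. The algorithm damps $S^n$ twice, by $\beta_n$ and by $\alpha_n$. Yet the restriction $\beta_n>\kappa$ in [1], which parallels that of Kim and Xu [2] for the modified Mann iteration, makes no use of the second damping. How far can the outer damping replace the inner one?

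We answer this question for constant parameters $\alpha_n=a\in(0,1)$, $\beta_n=b\in[0,1)$, $r_n=r\in(0,2\alpha)$ and $s_n=s\in(0,2\beta)$. Put

$$
\Gamma=\frac1a+\frac{2\alpha}{2\alpha-r}+\frac{s}{2\beta-s}.\tag{1.2}
$$

Then (1.1) converges weakly for all data allowed in [1] if and only if

$$
\Gamma(\kappa-b)\le1-b.\tag{1.3}
$$

The closest earlier results concern a fixed strict pseudocontraction in place of $S^n$. Bartz, Dao and Phan [3] extended the composition rule of Ogura and Yamada [4] to conically averaged mappings. Cegielski [5] treated demicontractions and proved that the composition constant is optimal. Applied to the five factors in (1.1), these results require $(\Gamma+1)(\kappa-b)<1-b$. The extra unit comes from $P_C$, and we remove it.

Our tool for this is a running average of the projection residuals, which is a time-domain form of a Zames–Falb multiplier [6]; see [7] for the use of such multipliers in optimization. Convex potentials have also been used to enlarge the parameter range of Douglas–Rachford splitting [8, 9].

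Necessity presents a different difficulty. The natural extremal examples for compositions are small rotations (compare [10]), and beyond the nonexpansive range these rotations spiral outwards. They are not available here, since an asymptotically strict pseudocontraction is uniformly Lipschitz. Moreover, (1.1) applies a different power of $S$ at every step. We construct $S$ so that $S^n$ imitates a spiral on a subspace that depends on $n$, and we let the equilibrium step carry the iterate along these subspaces.

Section 2 contains definitions and lemmas. In Section 3, we prove a convergence theorem with variable parameters and errors, which contains the main theorem of [1]. We then construct the divergent example and deduce the exact threshold.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if

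$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

Following Qihou [11], we call $S:C\to C$ an asymptotically $\kappa$-strict pseudocontraction, where $\kappa\in[0,1)$, if there are numbers $k_n\ge1$ with $k_n\to1$ such that

$$\|S^nx-S^ny\|^2\le k_n\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2,\quad\forall x,y\in C,\ n\ge1.$$

For $F:C\times C\to\mathbb R$ we use the usual conditions:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Let $\mathrm{EP}(F,A)$ be the set of $x\in C$ such that $F(x,y)+\langle Ax,y-x\rangle\ge0$ for all $y\in C$, and let $\mathrm{VI}(C,B)=\mathrm{EP}(0,B)$. We call $(C,F,A,B,S)$ *admissible data* for $(\alpha,\beta,\kappa)$ if:

- $F$ satisfies (A1)–(A4);
- $A$ and $B$ are $\alpha$- and $\beta$-inverse-strongly monotone;
- $S$ is an asymptotically $\kappa$-strict pseudocontraction with $\sum_n(k_n-1)<\infty$;
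- $\Omega=\operatorname{Fix}(S)\cap\mathrm{VI}(C,B)\cap\mathrm{EP}(F,A)$ is nonempty.

These are the assumptions of [1, Theorem 3.1].

**Lemma 2.1** [12, 13] *Let $F$ satisfy (A1)–(A4) and let $r>0$. For each $x\in H$ there is exactly one $T_rx\in C$ such that $F(T_rx,y)+\frac1r\langle y-T_rx,T_rx-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive.*

Thus $z_n=T_{r_n}(x_n-r_nAx_n)$ in (1.1), and $p=T_{r_n}(p-r_nAp)$ for $p\in\Omega$.

**Lemma 2.2** [2] *An asymptotically strict pseudocontraction $S:C\to C$ is uniformly Lipschitz. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

**Lemma 2.3** [14] *If nonnegative sequences satisfy $a_{n+1}\le(1+b_n)a_n+c_n$ with $\sum b_n<\infty$ and $\sum c_n<\infty$, then $\lim a_n$ exists.*

The next identity is the basis of the convergence proof.

**Lemma 2.4** *Let $0<a<1$, $\tau=1/a$, $\sigma>0$, $\Lambda=\sigma+\tau$ and $\ell=\Lambda-1$. For $w,q,\mu,j\in H$, put $\nu=\mu+\ell j$ and*

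$$
\begin{aligned}
\Phi={}&-\|w\|^2-\frac{\|q\|^2}{\sigma}-\|\nu\|^2+\frac{\|w-q-\nu\|^2}{\Lambda}-2\langle q+\nu,j\rangle\\
&+2a\langle\mu,w+j\rangle+(1-a)\|w+j\|^2+2\ell\langle\mu,j\rangle+\ell(\tau-1)\|j\|^2.
\end{aligned}
$$

*Then*

$$
\Phi=-\frac{a\sigma}{\Lambda}\Big\|w+\frac{\tau}{\sigma}q-\mu+j\Big\|^2-(1-a)\|\mu\|^2-\ell(\sigma+1)\|j\|^2.
$$

*Proof* Put $\varrho=a\sigma/\Lambda=a-1/\Lambda$. Both expressions are quadratic forms in $(w,q,\mu,j)$ with the matrix

$$
\begin{pmatrix}
-\varrho&-1/\Lambda&\varrho&-\varrho\\
-1/\Lambda&-\tau/(\sigma\Lambda)&1/\Lambda&-1/\Lambda\\
\varrho&1/\Lambda&1/\Lambda-1&\varrho\\
-\varrho&-1/\Lambda&\varrho&-\varrho-\ell(\sigma+1)
\end{pmatrix}.\qquad\square
$$

The last lemma supplies the building block of the example. Complex inner products are linear in the first argument.

**Lemma 2.5** *Fix $0<\kappa_0<\kappa<1$ and $0<\vartheta<\pi/4$. Put $\chi=\cos2\vartheta$, $\kappa_1=\kappa_0\cos^2\vartheta$ and $v=(\cos\vartheta,-i\sin\vartheta)\in\mathbb C^2$. There is $K>0$ such that, for every sufficiently small $\delta>0$, there are continuous matrix semigroups $E_+(u)$ and $E_-(u)$, $u\ge0$, on $\mathbb C^2$ with the following properties.*

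(a) *If $u\ge K\delta$, then $\|E_\pm(u)x\|^2\le\|x\|^2+\kappa\|x-E_\pm(u)x\|^2$ for all $x$. If $u\le K\delta$, then $\|E_\pm(u)\|^2\le1+O(\delta^2)$.*

(b) *If $|\phi|\le1$, then $\|E_\pm(2\pi+\phi)-I\|=O(|\phi|+\delta^2)$ and*

$$
\langle E_\pm(2\pi+\phi)v,v\rangle=\cos\phi\pm(i\chi+\kappa_1\delta)\sin\phi-\tfrac12\kappa_1\delta^2+O(\delta^2|\phi|+\delta^3).
$$

*The implied constants depend only on $\kappa,\kappa_0,\vartheta$.*

*Proof* Put $\varepsilon=\frac12\kappa_0\delta\cot\vartheta$ and $\gamma=\varepsilon^2/(\pi\kappa_0)$, and assume $\varepsilon\le1$. Define

$$
\zeta_1=e^{(i-\varepsilon^2\gamma)u},\qquad \zeta_2=e^{(-i-\gamma)u},\qquad
E_+(u)=\begin{pmatrix}\zeta_1&\varepsilon(\zeta_1-\zeta_2)\\0&\zeta_2\end{pmatrix}.
$$

This is a semigroup, being similar to $\operatorname{diag}(\zeta_1,\zeta_2)$ by a matrix independent of $u$. Let $E_-$ be its entrywise conjugate. It suffices to prove (a) for $E_+$.

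The first inequality in (a) says that $\kappa I+(1-\kappa)E_+(u)$ is a contraction. A triangular $2\times2$ matrix with diagonal entries $d_1,d_2$ in the open unit disc and corner entry $d_3$ is a contraction exactly when $|d_3|^2\le(1-|d_1|^2)(1-|d_2|^2)$. With $\rho_j=|\zeta_j|$ and $G_j=1-\rho_j^2+\kappa|1-\zeta_j|^2$, we therefore need

$$\varepsilon^2(\rho_1-\rho_2)^2+4\varepsilon^2\rho_1\rho_2\sin^2u\le G_1G_2.\tag{2.1}$$

Since $\rho_2\le\rho_1=\rho_2^{\varepsilon^2}\le1-\varepsilon^2(1-\rho_2)$, the first term is at most $(1-\rho_1^2)G_2$. Also $|1-\zeta_1|^2\ge\sin^2u$. Hence (2.1) holds whenever $\kappa G_2\ge4\varepsilon^2$.

Fix $u_0\in(2\pi\kappa_0/\kappa,2\pi)$. For $u\ge u_0$ and small $\delta$, we have $G_2\ge1-e^{-2\gamma u_0}\ge4\varepsilon^2/\kappa$. For $K\delta\le u\le u_0$, we have $G_2\ge4\kappa\rho_2\sin^2(u/2)\ge4\varepsilon^2/\kappa$ if $K$ is large. For $u\le K\delta$, we have $\|E_+(u)\|\le1+\varepsilon|\zeta_1-\zeta_2|=1+O(\delta^2)$. This proves (a).

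At $u=2\pi+\phi$, we have $\zeta_1=e^{i\phi}+O(\delta^4)$ and $\zeta_2=e^{-i\phi}-2\pi\gamma+O(\delta^2|\phi|+\delta^4)$. Insert these expansions into

$$\langle E_+(u)v,v\rangle=\zeta_1\cos^2\vartheta+\zeta_2\sin^2\vartheta-i\varepsilon(\zeta_1-\zeta_2)\sin\vartheta\cos\vartheta,$$

and into the same formula with $\bar\zeta_j$ for $E_-$. Since $2\varepsilon\sin\vartheta\cos\vartheta=\kappa_1\delta$ and $2\pi\gamma\sin^2\vartheta=\frac12\kappa_1\delta^2$, we obtain (b). $\square$

## 3 Main results

**Theorem 3.1** *Let $(C,F,A,B,S)$ be admissible data for $(\alpha,\beta,\kappa)$. Let $\{x_n\}$ be generated by (1.1), where $\{e_n\}$ is a bounded sequence in $C$. Assume that*

(a) *$\alpha_n',\alpha_n''\ge0$, $\alpha_n+\alpha_n'+\alpha_n''=1$ and $\sum_n\alpha_n''<\infty$;*

(b) *$0<a\le\alpha_n\le a'<1$ and $0\le\beta_n\le b'<1$;*

(c) *$0<r'\le r_n\le r<2\alpha$ and $0<s'\le s_n\le s<2\beta$;*

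(d) *$\Lambda(\kappa-\beta_n)\le1-\beta_n$, where $\Lambda=\max\{\Gamma,s/s'\}$ and $\Gamma$ is given by (1.2).*

*Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof* Put $\tau=1/a$, $\sigma=\Lambda-\tau$ and $\ell=\Lambda-1$. Write $\sigma=\sigma_1+\sigma_2+\sigma_3$, where

$$\sigma_1=\frac r{2\alpha-r},\qquad\sigma_2=1,\qquad\sigma_3\ge\frac s{2\beta-s}.$$

If $p,p'\in\Omega$, adding their variational inequalities gives $\langle Bp-Bp',p-p'\rangle\le0$. Thus $B$ is constant on $\Omega$. Fix $p\in\Omega$.

First, we estimate the individual steps. Define

$$
\begin{gathered}
q_{n,1}=r_n(Ax_n-Ap),\qquad q_{n,2}=x_n-q_{n,1}-z_n,\qquad q_{n,3}=s_n(Bz_n-Bp),\\
\nu_n=z_n-q_{n,3}-y_n,\qquad q_n=q_{n,1}+q_{n,2}+q_{n,3},\qquad d_n=q_n/\sigma.
\end{gathered}
$$

Then $y_n=x_n-q_n-\nu_n$. Let $u_{n,0}=x_n-p$ and $u_{n,i}=u_{n,i-1}-q_{n,i}$. Inverse-strong monotonicity, for $i=1,3$, and Lemma 2.1, for $i=2$, give

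$$\Delta_{n,i}:=\|u_{n,i-1}\|^2-\|u_{n,i}\|^2-\frac{\|q_{n,i}\|^2}{\sigma_i}\ge0.$$

Put

$$R_n=\sum_{i=1}^3\Big(\Delta_{n,i}+\frac{\|q_{n,i}-\sigma_id_n\|^2}{\sigma_i}\Big)\ge0.$$

Since $u_{n,3}=y_n-p+\nu_n$, we have

$$\|y_n-p\|^2=\|x_n-p\|^2-\frac{\|q_n\|^2}\sigma-\|\nu_n\|^2-2\langle\nu_n,y_n-p\rangle-R_n.\tag{3.1}$$

The function $f(z)=\langle Bp,z-p\rangle$ is nonnegative on $C$. The characterization of $P_C$ gives $\langle\nu_n-s_nBp,z-y_n\rangle\le0$ for $z\in C$, that is,

$$\langle\nu_n,z-p\rangle-s_nf(z)\le\langle\nu_n,y_n-p\rangle-s_nf(y_n).\tag{3.2}$$

Taking $z=p$, we get $\langle\nu_n,y_n-p\rangle\ge s_nf(y_n)\ge0$. In particular, $\|y_n-p\|\le\|x_n-p\|$.

Let $w_n=x_n-\beta_ny_n-(1-\beta_n)S^ny_n$, so that

$$w_n-q_n-\nu_n=(1-\beta_n)(y_n-S^ny_n).\tag{3.3}$$

By the definition of $S$ and restriction (d),

$$
\begin{aligned}
\|x_n-w_n-p\|^2&\le k_n\|y_n-p\|^2+(1-\beta_n)(\kappa-\beta_n)\|y_n-S^ny_n\|^2\\
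&\le k_n\|y_n-p\|^2+\frac{\|w_n-q_n-\nu_n\|^2}\Lambda.
\end{aligned}
$$

Combining this with (3.1), we find that

$$
\begin{aligned}
-2\langle x_n-p,w_n\rangle+2\langle\nu_n,y_n-p\rangle\le{}&-\|w_n\|^2-\frac{\|q_n\|^2}\sigma-\|\nu_n\|^2+\frac{\|w_n-q_n-\nu_n\|^2}\Lambda\\
&-R_n+(k_n-1)\|x_n-p\|^2.
\end{aligned}\tag{3.4}
$$

Next, we construct a Lyapunov function. Define

$$\mu_1=0,\qquad j_n=\frac{\nu_n-\mu_n}\ell,\qquad\mu_{n+1}=\mu_n+\tau\alpha_n'j_n.$$

These vectors do not depend on $p$. Since $\tau\alpha_n'\le\tau-1<\ell$, the vector $\mu_{n+1}$ is a convex combination of $\mu_n$ and $\nu_n$. The function

$$g(\mu)=\sup_{z\in C}\{\langle\mu,z-p\rangle-sf(z)\}$$

is convex and nonnegative, and $g(0)=0$. From (3.2) and the definition of $g$,

$$g(\nu_n)\le\langle\nu_n,y_n-p\rangle-s_nf(y_n),\qquad g(\mu_n)\ge\langle\mu_n,y_n-p\rangle-sf(y_n).$$

In particular, every $g(\mu_n)$ is finite. Because $s\le\Lambda s_n$, we have $(s-s_n)f(y_n)\le\ell\langle\nu_n,y_n-p\rangle$. Convexity now yields

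$$g(\mu_{n+1})-g(\mu_n)\le\tau\alpha_n'\langle j_n+\nu_n,y_n-p\rangle.\tag{3.5}$$

Set

$$V(x,\mu)=\|x-p-a\mu\|^2+a\ell\|\mu\|^2+2ag(\mu).$$

Write $V_n=V(x_n,\mu_n)$ and $\widetilde V_n=V(x_n-\alpha_n'w_n,\mu_{n+1})$. Expanding the squares and using (3.5) and $\alpha_n'\le1-a$, we obtain

$$
\begin{aligned}
\widetilde V_n-V_n\le\alpha_n'\big[&-2\langle x_n-p-a\mu_n,w_n+j_n\rangle+(1-a)\|w_n+j_n\|^2\\
&+2\ell\langle\mu_n,j_n\rangle+\ell(\tau-1)\|j_n\|^2+2\langle j_n+\nu_n,y_n-p\rangle\big].
\end{aligned}
$$

By (3.4) and $x_n-y_n=q_n+\nu_n$, it follows that

$$\widetilde V_n-V_n\le\alpha_n'(\Phi_n-R_n)+(k_n-1)\|x_n-p\|^2,\tag{3.6}$$

where $\Phi_n\le0$ is the expression in Lemma 2.4 at $(w_n,q_n,\mu_n,j_n)$.

We have $\|x-p\|\le K_0\sqrt{V(x,\mu)}$ with $K_0=\sqrt{1+a/\ell}$, and $\sqrt{V(\cdot,\mu)}$ is $1$-Lipschitz when $g(\mu)$ is finite. Since $x_{n+1}=x_n-\alpha_n'w_n+\alpha_n''(e_n-x_n)$, we get

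$$\sqrt{V_{n+1}}\le\big(1+K_0^2(k_n-1)+K_0\alpha_n''\big)\sqrt{V_n}+\alpha_n''\|e_n-p\|.$$

By Lemma 2.3, $V_n$ converges. Hence $\{x_n\}$ is bounded, and $\widetilde V_n$ has the same limit as $V_n$. As $\liminf\alpha_n'>0$, inequality (3.6) and Lemma 2.4 show that

$$R_n\to0,\qquad\mu_n\to0,\qquad j_n\to0,\qquad\nu_n\to0,\qquad w_n+\tau d_n\to0.\tag{3.7}$$

Now we show that $d_n\to0$. This is the step that allows equality in (d). The sequence $\{d_n\}$ is bounded by (3.1), and $q_{n,i}-\sigma_id_n\to0$ by (3.7). Therefore

$$\frac{\Delta_{n,i}}{\sigma_i}=2\langle u_{n,i-1},d_n\rangle-(1+\sigma_i)\|d_n\|^2+o(1).$$

Subtracting the cases $i=1$ and $i=2$, we find that

$$(\sigma_1+\sigma_2)\|d_n\|^2=\frac{\Delta_{n,1}}{\sigma_1}-\frac{\Delta_{n,2}}{\sigma_2}+o(1)\to0.$$

Together with (3.3) and (3.7), this proves that $x_n-z_n$, $x_n-y_n$, $x_{n+1}-x_n$ and $y_n-S^ny_n$ tend to zero. It also gives $Ax_n\to Ap$ and $Bz_n\to Bp$.

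Suppose that $x_{n_i}\rightharpoonup\bar x$. If $L_0$ is a Lipschitz constant for all powers of $S$, then

$$\|y_n-Sy_n\|\le\|y_n-S^ny_n\|+L_0\|y_{n-1}-S^{n-1}y_{n-1}\|+L_0(1+L_0)\|y_n-y_{n-1}\|\to0.$$

Lemma 2.2 gives $S\bar x=\bar x$. Since

$$\alpha\|Ax_{n_i}-A\bar x\|^2\le\langle Ax_{n_i}-A\bar x,x_{n_i}-\bar x\rangle\to0,$$

we have $Ax_{n_i}\to A\bar x$, and likewise $Bz_{n_i}\to B\bar x$. Passing to the limit in $\langle y_n-z_n+s_nBz_n,z-y_n\rangle\ge0$ gives $\bar x\in\mathrm{VI}(C,B)$.

From (1.1), (A2) and (A4), we obtain $F(z,\bar x)\le\langle A\bar x,z-\bar x\rangle$ for all $z\in C$. For $z^t=tz+(1-t)\bar x$ with $0<t<1$, it follows that

$$0=F(z^t,z^t)\le tF(z^t,z)+t(1-t)\langle A\bar x,z-\bar x\rangle.$$

Dividing by $t$ and using (A3), we get $\bar x\in\mathrm{EP}(F,A)$. Thus every weak cluster point belongs to $\Omega$.

Finally, let $p,p'\in\Omega$. The corresponding functions $g$ differ by $\langle\mu-sBp,p'-p\rangle$. Hence the corresponding numbers $V_n$ differ by $2\langle x_n,p'-p\rangle$ plus a constant, and so $\langle x_n,p'-p\rangle$ converges. If $p$ and $p'$ are both weak cluster points, this forces $p=p'$. $\square$

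**Remark 3.2** Restriction (d) is automatic when $\beta_n\ge\kappa$, so Theorem 3.1 contains [1, Theorem 3.1]. The proof also applies when $S^n$ is replaced by a fixed $\kappa$-strict pseudocontraction, since such a mapping is a relaxation of a nonexpansive one and so satisfies the demiclosedness principle. This gives the improvement over the range of [3, 5] described in the Introduction.

Next, we show that (d) cannot be weakened for constant parameters.

**Theorem 3.3** *Let $0<a<1$, $b,\kappa\in[0,1)$, $0<r<2\alpha$ and $0<s<2\beta$, and suppose that $\Gamma(\kappa-b)>1-b$. Then there are a separable real Hilbert space $H$, admissible data with $C=H$, and $x_1\in H$ such that the sequence (1.1) with*

$$\alpha_n=a,\quad\alpha_n'=1-a,\quad\alpha_n''=0,\quad\beta_n=b,\quad r_n=r,\quad s_n=s$$

*is unbounded. The mappings $A,B,S$ can be chosen bounded and linear, with $k_n-1=O(n^{-16/15})$.*

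*Proof* Put $\lambda=1-a$, $t=1-b$ and $\sigma=\Gamma-1/a$. In the notation of Lemma 2.5, choose $\kappa_0$ close to $\kappa$ and $\vartheta$ close to $0$ so that

$$G:=t^2\chi^2(1-1/\Gamma)-t(1-\kappa_1)>0.$$

This is possible because the limiting value of $G$ is $t[(\kappa-b)-(1-b)/\Gamma]>0$. Let $\omega=t\chi/\Gamma$.

The space will be a sum of blocks indexed by the sufficiently large powers $h$ of $2$. On block $h$ we use

$$\delta=h^{-8},\qquad N=h^{23},\qquad L=h^{17}.$$

Implied constants below are independent of $h$, $n$ and the position variable $\xi$.

*Step 1. The mapping $S$ on one block.* Let $X_h=L^2(\mathbb R;\mathbb C^4)$ and $\mathbf v=(v,v)/\sqrt2$. For $\xi\in\mathbb R$, let $N(\xi)$ be the point of $[N,N+L]$ nearest to $\xi$. Let $S_h$ be multiplication by the matrix

$$S_h(\xi)=E_+\Big(\frac{2\pi+\delta}{N(\xi)}\Big)\oplus E_-\Big(\frac{2\pi-\delta}{N(\xi)}\Big).$$

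Since $(2\pi\pm\delta)n/N(\xi)\ge n/N$, Lemma 2.5(a) gives

$$\|S_h^nx\|^2\le k_{n,h}\|x\|^2+\kappa\|x-S_h^nx\|^2,\qquad
k_{n,h}=\begin{cases}1+O(h^{-16}),&n<Kh^{15},\\1,&n\ge Kh^{15}.\end{cases}\tag{3.8}$$

In the rest of Steps 1–3, assume that $N\le n\le N+L$. Put $\psi=2\pi(n/N(\xi)-1)$ and $\delta'=\delta(1+\psi/(2\pi))$. Then

$$|\psi|\le2\pi\min\{h^{-6},\,h^{-23}|\xi-n|\},\tag{3.9}$$

and $S_h(\xi)^n=E_+(2\pi+\psi+\delta')\oplus E_-(2\pi+\psi-\delta')$. Lemma 2.5(b) gives

$$\|S_h^n-I\|=O(h^{-6})\tag{3.10}$$

and

$$
\begin{aligned}
\langle S_h(\xi)^n\mathbf v,\mathbf v\rangle
&=\cos\psi\,\big[\cos\delta'+(i\chi+\kappa_1\delta)\sin\delta'\big]-\tfrac12\kappa_1\delta^2+O(h^{-22})\\
&=\eta-(1-\cos\psi)+\frac{i\chi\delta\psi}{2\pi}+O(h^{-20}),
\end{aligned}\tag{3.11}
$$

where $\eta=1+i\chi\delta-\frac12(1-\kappa_1)\delta^2$. The two summands were chosen so that the terms of order $\psi$ cancel.

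*Step 2. The scalar gain.* For $\rho>0$, put

$$c(\rho)=\frac{1+i(1-\rho)\omega\delta/2}{1+i(1+\rho)\omega\delta/2}.$$

Then

$$c(\rho)=1-i\rho\omega\delta+O(\delta^2),\qquad|c(\rho)|^2=1-\rho\omega^2\delta^2+O(\delta^4),\qquad\operatorname{Re}\frac1{1-c(\rho)}=\frac{1+\rho}{2\rho}.$$

Define

$$c_A=c\Big(\frac r{2\alpha-r}\Big),\qquad c_B=c\Big(\frac s{2\beta-s}\Big),\qquad c_F=\frac1{1+h^{-17}+i\omega\delta}.$$

By the formula for the real part, multiplication by $(1-c_A)/r$ is $\alpha$-inverse-strongly monotone, and multiplication by $(1-c_B)/s$ is $\beta$-inverse-strongly monotone. The product $c=c_Ac_Fc_B$ satisfies

$$c=1-i\sigma\omega\delta+O(\delta^2),\qquad|c|^2=1-\sigma\omega^2\delta^2+o(\delta^2).$$

Let $Z=c(b+t\eta)$ and $m=a+\lambda Z$. Since $t\chi-\sigma\omega=\omega/a$, we have $Z-1=i\omega\delta/a+O(\delta^2)$. Therefore

$$
\begin{aligned}
|m|^2&=a+\lambda|Z|^2-a\lambda|1-Z|^2\\
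&=1+\lambda\big[t^2\chi^2-t(1-\kappa_1)-\sigma\omega^2-\omega^2/a\big]\delta^2+o(\delta^2)\\
&=1+(\lambda G+o(1))h^{-16}.
\end{aligned}\tag{3.12}
$$

*Step 3. Amplification of a moving function.* Let $\mathcal B_h\subset L^2(\mathbb R;\mathbb C)$ be the space of functions whose Fourier transform is supported in $[-h^{-10},h^{-10}]$, and let $\Pi$ be the orthogonal projection onto it. Put

$$(Uf)(\xi)=f(\xi-1/\lambda),\qquad D_n(\xi)=c\big(b+t\langle S_h(\xi)^n\mathbf v,\mathbf v\rangle\big).$$

On $\mathcal B_h$, define $M_n=aI+\lambda\Pi D_nU$. By (3.9) and (3.11),

$$D_n=Z-t(1-\cos\psi)+\frac{it\chi\delta\psi}{2\pi}+O(h^{-20}).\tag{3.13}$$

Thus $|1-D_n|=O(h^{-8})$. The real part of $a+\lambda D_n$ is positive and at most $\operatorname{Re}m+O(h^{-20})$. Its imaginary part is $\operatorname{Im}m+O(h^{-14})$, and $\operatorname{Im}m=O(h^{-8})$. Hence $|a+\lambda D_n|^2\le|m|^2+O(h^{-20})$.

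For a unit vector $f\in\mathcal B_h$, we have $\|f-Uf\|=O(h^{-10})$. Consequently,

$$
\begin{aligned}
\|M_nf\|^2&\le\|af+\lambda D_nUf\|^2\\
&=\|(a+\lambda D_n)Uf\|^2+a\lambda\big(\|Uf-D_nUf\|^2-\|f-D_nUf\|^2\big)\\
&\le|m|^2+O(h^{-18}).
\end{aligned}\tag{3.14}
$$

Fix a Schwartz function $\varphi$ with $L^2$ norm one and Fourier transform supported in $[-1,1]$. The functions

$$\varphi_n(\xi)=h^{-5}\varphi\big(h^{-10}(\xi-n)\big)$$

are unit vectors in $\mathcal B_h$. By (3.9) and (3.13), $|D_n-Z|=O(h^{-29}|\xi-n|+h^{-20})$. It follows that $\|(D_n-Z)U\varphi_n\|=O(h^{-19})$. For frequencies $|\nu|\le h^{-10}$,

$$a+\lambda Ze^{-i\nu/\lambda}-me^{-i\nu}=-i\nu a(Z-1)+O(\nu^2)=O(h^{-18}).$$

Plancherel's theorem now gives

$$\|M_n\varphi_n-m\varphi_{n+1}\|=O(h^{-18}).\tag{3.15}$$

In particular, $(M_N-aI)\varphi_N=(m-a)\varphi_{N+1}+O(h^{-10})$. By (3.14), a product of $j\le L$ of the operators $M_n$ has norm at most $2|m|^j$. Telescoping (3.15), we obtain

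$$M_{N+L-1}\cdots M_{N+1}(M_N-aI)\varphi_N=(m-a)m^{L-1}\varphi_{N+L}+O(h^{-1}|m|^L).$$

Since $m-a\to\lambda$, it follows from (3.12) that, for large $h$,

$$\|M_{N+L-1}\cdots M_{N+1}(M_N-aI)\varphi_N\|\ge e^{\lambda Gh/4}.\tag{3.16}$$

*Step 4. The data.* Regard each $X_h$ as a real Hilbert space, and let

$$H=\bigoplus_h(\mathbb R\oplus X_h).$$

The real coordinate in block $h$ will activate that block at time $N$. On the real coordinates, set $A=B=0$ and $S=I$. On $X_h$, set

$$A=\frac{1-c_A}rI,\qquad B=\frac{1-c_B}sI,\qquad S=S_h.$$

By Step 2, $A$ and $B$ have the required monotonicity constants. By (3.8), $S$ is an asymptotically $\kappa$-strict pseudocontraction with $k_n=\sup_hk_{n,h}=1+O(n^{-16/15})$.

Let $Y_h=\{f\mathbf v:f\in\mathcal B_h\}$, and let $P$ be the orthogonal projection of $X_h$ onto $Y_h$. Define

$$\theta_n=\frac{N}{h(N+1)}\Big(1-\frac\lambda{N+1}\Big)^{n-1},\qquad
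\Theta(\theta)=h^{-20}\max\{0,\ \theta_N-\theta_{N+1}-|\theta-\theta_N|\}.$$

The function $\Theta$ is $h^{-20}$-Lipschitz. It vanishes at $0$ and at $\theta_n$ for $n\ne N$, while $\Theta(\theta_N)$ is bounded below by a positive constant times $h^{-44}$.

Define $J:H\to H$ blockwise by

$$J(\theta,x)=\big(\theta/N,\ (c_F^{-1}U^{-1}-I)Px-\Theta(\theta)\varphi_N\mathbf v\big).$$

For $|\nu|\le h^{-10}$,

$$\operatorname{Re}\big(c_F^{-1}e^{i\nu/\lambda}-1\big)=h^{-17}+O(h^{-18})\ge\tfrac12h^{-17}.$$

Since the form $h^{-23}p_1^2-h^{-20}p_1p_2+\frac12h^{-17}p_2^2$ is nonnegative, $J$ is monotone. It is also Lipschitz, and $J0=0$.

Writing $x^h$ for the $X_h$-component of $x\in H$, put

$$\Psi(x)=\sum_hh^{-1}\operatorname{dist}(x^h,Y_h),\qquad
F(x,y)=\frac1r\big(\langle Jx,y-x\rangle+\Psi(y)-\Psi(x)\big).$$

The function $\Psi$ is convex and Lipschitz, so $F$ satisfies (A1)–(A4). Also $0\in\Omega$. Thus the data are admissible.

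The resolvent $T_r=(I+J+\partial\Psi)^{-1}$ acts blockwise and sends the real coordinate $\theta$ to $\theta'=N\theta/(N+1)$. If $\operatorname{dist}(x,Y_h)\le1/h$, then $x-Px$ is a subgradient of $h^{-1}\operatorname{dist}(\cdot,Y_h)$ at every point of $Y_h$. For such $x$,

$$T_r(\theta,x)=\big(\theta',\ c_FU(Px+\Theta(\theta')\varphi_N\mathbf v)\big).\tag{3.17}$$

*Step 5. Unboundedness.* Let $x_1$ have component $(1/h,0)$ in block $h$. The real coordinate of $z_n$ in that block is then $\theta_n$. By (3.17), $x_n^h=0$ for $n\le N$.

Suppose that $\|x_n\|\le R$ for all $n$. Since $0\in\Omega$, we also have $\|y_n\|\le R$. Write

$$x_n^h=f_n\mathbf v+x_n^\perp,\qquad f_n\in\mathcal B_h,\quad x_n^\perp\perp Y_h.$$

If $\|x_n^\perp\|\le1/h$, then (3.17) applies at step $n$, because $|c_A|\le1$. It gives $y_n^h\in Y_h$, and hence

$$x_{n+1}^\perp=ax_n^\perp+\lambda t(I-P)(S_h^n-I)y_n^h.$$

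By (3.10) and induction, $\|x_n^\perp\|=O(Rh^{-6})\le1/h$ throughout $N\le n\le N+L$, provided that $h$ is large. Projecting the iteration onto $Y_h$, we therefore obtain

$$f_{N+1}=c_A^{-1}\Theta(\theta_N)(M_N-aI)\varphi_N,\qquad f_{n+1}=M_nf_n\quad(N<n<N+L).$$

Now (3.16) gives

$$R\ge\|f_{N+L}\|\ge\Theta(\theta_N)e^{\lambda Gh/4}.$$

The right-hand side tends to infinity with $h$. This contradiction shows that $\{x_n\}$ is unbounded. $\square$

Theorems 3.1 and 3.3 together give the exact threshold.

**Corollary 3.4** *Fix $\alpha,\beta>0$, $\kappa\in[0,1)$, and constant parameters $\alpha_n=a\in(0,1)$, $\beta_n=b\in[0,1)$, $r_n=r\in(0,2\alpha)$ and $s_n=s\in(0,2\beta)$. Algorithm (1.1) converges weakly to a point of $\Omega$ in every real Hilbert space, for all admissible data, all initial points, and all bounded $\{e_n\}\subset C$ with summable weights $\alpha_n''\in[0,1-a]$, if and only if*

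$$b\ge\kappa-\frac{1-\kappa}{\Gamma-1}.$$

*In particular, this guarantee holds without inner damping ($b=0$) if and only if $\kappa\le1/\Gamma$.*

For example, if $a=1/2$, $r=\alpha$ and $s=\beta$, then the exact condition is $b\ge(5\kappa-1)/4$.

Finally, we consider the iteration of Takahashi and Toyoda [15], with $S^n$ in place of a nonexpansive mapping.

**Corollary 3.5** *Let $(C,0,0,B,S)$ be admissible data, and let $0<a<1$ and $0<s<2\beta$ satisfy*

$$\kappa\Big(\frac1a+\frac s{2\beta-s}\Big)<1.$$

*Then, for each $x_1\in C$, the sequence $x_{n+1}=ax_n+(1-a)S^nP_C(x_n-sBx_n)$ converges weakly to a point of $\operatorname{Fix}(S)\cap\mathrm{VI}(C,B)$.*

*Proof* Here $z_n=x_n$ and $q_{n,1}=q_{n,2}=0$. The proof of Theorem 3.1 therefore works with arbitrary $\sigma_1,\sigma_2>0$. Take $\sigma_3=s/(2\beta-s)$, and choose $\sigma_1,\sigma_2$ so small that $\Lambda=1/a+\sigma_1+\sigma_2+\sigma_3$ satisfies $\Lambda\kappa\le1$. $\square$

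**Remark 3.6** Suitable $a$ and $s$ exist in Corollary 3.5 for every $\kappa<1$, whereas the composition rule applies to this iteration only when $\kappa<1/2$. The example in Theorem 3.3 uses an infinite-dimensional space, a nonzero bifunction and numbers $k_n>1$. We do not claim that the threshold remains necessary in finite dimensions, when $F=0$, or when $k_n\equiv1$.
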